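# A Convergence Rate Barrier for Least Squares Tree Boosting with Limited Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

MART grows its trees by least squares, and LogitBoost by least squares weighted with the Hessian. We bound what *any* booster can achieve when such weights are limited. The booster may choose its responses and its final combination freely, but it reaches the features only through greedy, unpenalized least squares splits. Assume weak learnability with edge $\gamma$ and splits of VC dimension $d$. If no weight exceeds $\kappa$ times the mean, test error $\varepsilon\ll1/\kappa$ requires $\Omega(1/(\gamma^2\kappa\varepsilon))$ splits and $\Omega(d/(\gamma^2\kappa\varepsilon^2))$ instances in the worst case. If the trees are stumps and the weights are set only $R$ times, it also requires $\tilde\Omega(\gamma^{-2}\varepsilon^{-1/\lceil R/2\rceil})$ stumps. These bounds assume that $d$ is at least polylogarithmic in the other parameters, and that the sample size divided by $\kappa$ exceeds the complexity of one tree by a polylogarithmic factor. Variants of LogitBoost match all three bounds up to logarithmic factors.

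## 1. Introduction

Tree boosting builds a classifier by repeatedly calling a regression tree routine. MART (Friedman, 2001) passes this routine the negative gradient as the response. LogitBoost (Friedman et al., 2000) passes it a Newton step, together with the Hessian as instance weights. The second choice often gives lower test error (Li, 2010; Sigrist, 2021).

Sun, Zhang and Zhou (2014) asked what the Hessian contributes. They derived an $O(1/T)$ rate for a pure gradient method, GBoost, and linear rates for MART and LogitBoost. They also argued that the Hessian matters in growing the trees. Comparing upper bounds for three algorithms cannot show that the weights are *necessary*, however. Another loss, momentum, or some cleverer response might make unweighted trees just as good.

This paper rules that out, and determines how large the weights must be and how often they must change. Table 1 gives a summary.

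*Table 1.* Worst-case cost of test error $\varepsilon$ for the best booster of each kind, up to logarithmic factors. Here $\kappa\le c/\varepsilon$ for a small constant $c$, and the lower bounds need the conditions of Theorems 1 and 5.

| Weights for tree growth | Splits | Instances |
|---|---|---|
| Uniform, as in GBoost and MART | $1/(\gamma^2\varepsilon)$ | $d/(\gamma^2\varepsilon^2)$ |
| At most $\kappa$ times their mean | $1/(\gamma^2\kappa\varepsilon)$ | $d/(\gamma^2\kappa\varepsilon^2)$ |
| The same, with $\kappa$ of order $1/\varepsilon$ | $1/\gamma^2$ | $d/(\gamma^2\varepsilon)$ |
| At most $\kappa$ times their mean, set $R$ times (stumps) | $\gamma^{-2}\max\{\frac1{\kappa\varepsilon},\varepsilon^{-1/\lceil R/2\rceil}\}$ | not determined |

Under those conditions there are three conclusions.

1. Without weights, every booster needs exponentially more splits, as a function of $1/\varepsilon$, than a Hessian-weighted one. Its sample size is also quadratic rather than nearly linear in $1/\varepsilon$.
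2. Both costs fall in inverse proportion to $\kappa$.
3. Stale weights are not enough for stumps. A second weight vector leaves the exponent of $\varepsilon$ unchanged, and a third halves it. A polylogarithmic number of stumps needs $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ weight vectors.

Two obstacles shape the proofs. First, the splits are exactly optimal, so no adversary can pick an unhelpful answer. Second, every split fits some response perfectly, namely its own values, and the responses are arbitrary and adaptive. Useful splits must therefore be hidden by randomness. We compare hidden and visible splits through a seminorm (Lemma 2), first in a one-level example and then in a hierarchy where each new weight vector uncovers at most one level.

### 1.1. Related Work

*Convergence rates.* Lu et al. (2020) accelerate gradient boosting with momentum. Zozoulenko et al. (2026) extend the analysis of Sun et al. (2014), and obtain an $O(1/T^2)$ rate for regularized Newton boosting. These are upper bounds for particular algorithms. Their constants involve angles or edges that may deteriorate with the sample size, so they do not conflict with our bounds.

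*Relabeling and reweighting.* Kalai and Kanade (2009) and Feldman (2010) boost by changing labels alone. Their weak learners seek correlation with a bounded hypothesis, and for that criterion weights can be absorbed into responses. We show that least squares splits behave differently. Our $\kappa$ is the parameter of smooth boosting (Servedio, 2003). Reusing a Hessian has been studied in optimization by Doikov et al. (2023).

*Lower bounds.* Freund (1995) showed that voting needs $\Omega(\gamma^{-2}\log(1/\varepsilon))$ rounds. Larsen and Ritzert (2022) showed that the optimal sample size is of order $d/(\gamma^2\varepsilon)$. Høgsgaard et al. (2023) showed that AdaBoost loses a logarithmic factor against it.

The closest work in technique is on parallel boosting (Karbasi & Larsen, 2024; Lyu et al., 2024), from which we borrow layers of slightly biased random hypotheses. Those papers use an adversarial weak learner and restrict all adaptivity. Here the learner is exact, and only the weights are restricted. Giving earlier layers a small advantage, so that they mask later ones, goes back to Nemirovski (1994).

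Section 2 sets up the model. Section 3 treats bounded weights, Section 4 treats stale weights, and Section 5 gives the matching algorithms. Three short lemmas are proved in the supplement.

## 2. Review of Least Squares Tree Boosting

A *split* is a function $f:\mathcal X\to\{\pm1\}$. The training set consists of $N$ independent instances $(x_i,y_i)$. Throughout, $0<\gamma\le1/4$, and $C$ and $c$ denote sufficiently large and sufficiently small universal constants.

**Definition 1** (Weak Learnability). A *$(\gamma,d)$-problem* is a distribution on $\mathcal X\times\{\pm1\}$ together with a finite ordered class $\mathcal H$ of splits of VC dimension at most $d$. For any finite set of instances from the support and any $v_i\ge0$, some $f\in\mathcal H\cup-\mathcal H\cup\{1,-1\}$ must satisfy
$$\sum_i v_iy_if(x_i)\ge\gamma\sum_i v_i .$$

### 2.1. Tree Growth

A tree is grown top-down from responses $r_i\in\mathbb R$ and weights $w_i\ge0$, not all zero. Consider a leaf, and normalize the weights of its instances to sum to one. Put $\bar r=\sum_iw_ir_i$ and $g_i=w_i(r_i-\bar r)$, and write $w(A)$ and $g(A)$ for sums over a set $A$.

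A split $f$ with positive side $A$ reduces the weighted squared error in the leaf by
$$\operatorname{gain}(f)=\frac{g(A)^2}{w(A)(1-w(A))}=\frac{(g\cdot f)^2}{1-(w\cdot f)^2}.\tag{1}$$
The gain is zero if either side has weight zero. The tree routine returns the split of largest gain, and breaks ties by the order of $\mathcal H$. The caller chooses which leaf to split next and when to stop. A *stump* is a tree with one split.

Uniform weights give the criterion of GBoost and MART. Hessian weights give that of LogitBoost.

### 2.2. Boosters with Limited Reweighting

**Definition 2** (Booster). A *$(\kappa,R)$-booster* is a randomized algorithm, with unlimited computation, that sees the labels and grows trees adaptively. It is told each returned split and its values on the sample, and has no other access to the $x_i$. It outputs an arbitrary function of the values of the returned splits. Its responses are unrestricted. Its weights satisfy
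$$\max_iw_i\le\frac{\kappa}{N}\sum_iw_i,$$
and the weight vector changes at most $R-1$ times from one tree to the next.

We write $S$ for a bound on the total number of splits, and $J$ for a bound on the number of leaves per tree.

Gradient boosting with any loss is a $(1,1)$-booster. This remains so with Newton leaf values, line search, momentum, or refitting of all leaves. Training each tree on a fraction $1/\kappa$ of the instances, however chosen, gives a $(\kappa,\infty)$-booster. So does Newton boosting with Hessians confined to $[1/\kappa,1]$.

### 2.3. Category Splits

Our hard problems use binary and categorical features. Put $k=\lfloor d/10\rfloor$. A *category split* tests whether one categorical feature lies in a given set of at most $k$ values. Category splits come first in the order of $\mathcal H$, sorted by the size of the set. The binary features follow.

With $B$ categorical and $B'$ binary features, there are at most $B(10e)^k+B'$ dichotomies of any $10k$ points. Hence
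$$B,B'\le2^k\quad\Longrightarrow\quad \operatorname{VCdim}(\mathcal H)<10k\le d.\tag{2}$$

## 3. One-Level Example

**Theorem 1** (Bounded Weights). *Let $d\ge C\log(S/\gamma)$ and $N\ge C\kappa Jd\log(2N)$. For every $(\kappa,\infty)$-booster there is a $(\gamma,d)$-problem on which, with probability at least $0.9$, its test error is at least*
$$\frac{c}{\kappa+\min\{\kappa\gamma^2S,\ \gamma\sqrt{\kappa N/d}\}}.$$

For $\kappa\varepsilon\le c/2$, error $\varepsilon$ therefore requires both $S=\Omega(1/(\gamma^2\kappa\varepsilon))$ and $N=\Omega(d/(\gamma^2\kappa\varepsilon^2))$. The second bound persists when $S$ is exponential in $d$, up to $\gamma e^{d/C}$.

### 3.1. A Rare Class

Let $a\ge1$ and $1/\beta\ge2$ be integers, to be chosen later. Put $m=ak$ and $n=m/\beta$. One categorical feature is uniform on $\{1,\dots,n\}$. The first $m$ categories have label $-1$, and the others have label $+1$.

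Let $M$ be the largest even integer with $M\le1/\gamma-1$, so that $2/M\le8\gamma$. There are $M$ binary features, all functions of the category. Independently for each category, draw their values uniformly from $\{\pm1\}^M$ subject to
$$1+f_1+\dots+f_M=y.\tag{3}$$
Averaging (3) gives weak learnability with edge $1/(M+1)\ge\gamma$. By (2), every outcome is a $(\gamma,d)$-problem. Each binary feature has mean $0$ on a positive category and mean $-2/M$ on a negative one.

The binary features solve the problem, but each of them dilutes the rare class in two large leaves. A category split makes little progress, but it can produce a pure leaf. We show that (1) keeps preferring category splits, whatever responses the booster tries.

### 3.2. Comparing Splits

Fix a leaf, its responses and normalized weights, and a family of splits called *visible*. Suppose that the largest visible gain is $\Gamma>0$. On vectors indexed by the instances in the leaf, define the seminorm
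$$\|u\|=\sqrt{(g\cdot u)^2/\Gamma+(w\cdot u)^2}.$$

**Lemma 2** (Comparison). *A visible split $f$ with positive side $A$ satisfies $\|f\|\le1$ and $\|\mathbf 1_A\|\le\sqrt{w(A)}$. Any split with $\|f\|<1$ has gain less than $\Gamma$.*

**Lemma 3** (Signal). *Let $A_1,\dots,A_b$ be disjoint positive sides of visible splits, with union $E$. For any choice of signs, $\|\sum_j\pm\mathbf 1_{A_j}\|\le\sqrt{b\,w(E)}$.*

**Lemma 4** (Noise). *Let $0<t\le1$. Suppose the leaf is partitioned into atoms of weight at most $t^2/k$, and every union of at most $k$ atoms is the positive side of a visible split. Let $\xi$ be constant on atoms, with values that are independent, have mean zero, and each lie in an interval of length $2$. Then*
$$\Pr(\|\xi\|>5t)\le4e^{-kt^2/4}.$$

The proofs are in the supplement. None of these bounds depends on the size or shape of the responses, which is why they apply to every booster.

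### 3.3. Proof of Theorem 1

Put $C_1=2\cdot10^5$. We use two choices of parameters:

- **(A)** $a=2S$ and $1/\beta=\lceil C_1\kappa(1+\gamma^2S)\rceil$.
- **(B)** $1/\beta=\lceil C_1(\kappa+\gamma\sqrt{\kappa N/k})\rceil$ and $a=\lceil40\beta N/k\rceil$, so that $n\ge40N$.

It suffices to show that each choice forces error at least $\beta/2$. Both satisfy
$$\gamma^2a\kappa\beta\le10^{-5}.\tag{4}$$
For (A) this is immediate. For (B), the left side is at most $\kappa\beta+40\gamma^2\kappa\beta^2N/k\le1/C_1+40/C_1^2$.

*The sample.* By Markov's inequality, with probability at least $0.95$ there are at most $20\beta N$ negative instances.

A binomial variable of mean at most $\mu$ reaches $s\ge6\mu$ with probability at most $2^{-s}$. Apply this, for each instance, to the number of other instances in its category. With probability at least $0.99$, no category holds more than $6N/n+\log_2(200N)$ instances.

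Condition on a sample of categories with both properties. Every category then carries at most a fraction
$$\tau=\kappa\left(\frac6n+\frac{\log_2(200N)}N\right)$$
of any allowed weight vector. Moreover,
$$Jk\tau\le1/200.\tag{5}$$
The assumption on $N$ controls the second term of $\tau$, and in case (B) also the first. In case (A) we may assume $J\le S+1\le a$, and then $6\kappa Jk/n\le6\kappa\beta\le1/400$.

*A simulated run.* Run the booster against a tree routine that may use only category splits, and call these visible. This run is independent of the binary features. We show that, with high probability, the true routine gives the same answer to each of its requests. By induction the two runs then coincide.

At any time, a simulated tree has one *main* leaf, which lies outside all the sets tested on its path. Every other leaf contains at most $k$ categories. In such a leaf each binary feature coincides with a category split, which precedes it in the order. So the two routines agree there.

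The main leaf has lost at most $Jk$ categories. By (5) it retains at least half of the weight. After normalization, each category in it has weight at most $1/(100k)$, and its set $E$ of negative instances has $w(E)\le40\kappa\beta$.

If $\Gamma=0$, then $g$ sums to zero on every category. All gains vanish, and the routines agree.

If $\Gamma>0$, write a binary feature as $f=-(2/M)\mathbf 1_E+\xi$. The set $E$ is a disjoint union of $a$ positive sides of category splits. Lemma 3 and (4) give
$$\|(2/M)\mathbf 1_E\|\le8\gamma\sqrt{40a\kappa\beta}<1/4 .$$
Apply Lemma 4 with the categories as atoms and $t=1/10$. It gives $\|\xi\|\le1/2$, except with probability $4e^{-k/400}$. Then $\|f\|<1$, and by Lemma 2 the feature is not returned.

A union bound over requests and features costs $4SMe^{-k/400}\le0.01$.

*The error.* All categories outside the returned sets receive the same prediction.

In case (A), the returned sets cover at most $Sk=m/2$ categories. In case (B), they cover only categories present in the sample, because ties favor smaller sets. The sample contains at most $20\beta N\le m/2$ negative categories and at most $N\le n/40$ positive ones.

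In either case, at least $m/2$ categories of each label remain uncovered. The error is thus at least $m/(2n)=\beta/2$.

This holds with probability at least $0.93$ over the features, the sample and the booster. By averaging, it holds with that probability for some fixed outcome of the features. ∎

**Remark 1.** In case (A), $n$ does not depend on $N$. Once $N\ge Cn\log n$, every category holds at least $N/(2n)$ instances with probability $0.99$, so the *training* error is at least $\beta/4$ as well. In particular, a linear rate for MART cannot have a constant that is uniform in $N$.

## 4. The General Analysis

The example above relies on the rare class receiving little weight. To handle large but stale weights, we arrange that the instances needing weight are unknown at the time the weights are set.

**Theorem 5** (Stale Weights). *Let $d\ge CR^2\log(SR/\gamma)$ and $N\ge CR^2\kappa d$. For every $(\kappa,R)$-booster that uses at most $S$ stumps, there is a $(\gamma,d)$-problem on which, with probability at least $0.9$, its test error is at least*
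$$\left[C\,(1+R^4\gamma^2S)\right]^{-\lceil R/2\rceil}.$$

The bound does not involve $\kappa$. The condition on $N$ only prevents a single instance from carrying more than a fraction $1/(CR^2d)$ of the weight.

### 4.1. A Hierarchy of Noisy Labels

Put
$$a=2S,\qquad m=ak,\qquad 1/\beta=\lceil2\cdot10^5R^4\gamma^2S\rceil+1,\qquad n=m/\beta .$$
Draw independent uniform $m$-subsets $E_1,\dots,E_R$ of $\{1,\dots,n\}$. These determine the problem.

Put $M=\lfloor R/\gamma\rfloor$ and $\gamma_j=(2R+1-j)/M$ for $1\le j\le R+1$. Then
$$\gamma\le\gamma_j\le3\gamma,\qquad \frac{\gamma_j}{\gamma_l}\le1-\frac1{2R}\quad\text{for }j>l.\tag{6}$$

An instance is generated as follows.

1. Draw, independently and uniformly, a label $y$, numbers $c_1,\dots,c_R\in\{1,\dots,n\}$, and an identifier in $\{1,\dots,100N^2\}$. The categorical features are the identifier and the $R$ pairs $(y,c_j)$.
2. For $j\le R$, put $\phi_j=-y$ if $c_j\in E_j$, and $\phi_j=y$ otherwise. Put $\phi_{R+1}=y$.
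3. Independently for each $j\le R+1$, draw $2M$ binary features uniformly subject to their average being $\gamma_j\phi_j$. These form *level $j$*.

Step 3 is possible because $M(1\pm\gamma_j)$ are integers between $0$ and $2M$. Level $R+1$ averages to $\gamma_{R+1}y$, which gives weak learnability. By (2), this is a $(\gamma,d)$-problem.

Each of the first $R$ levels thus describes a copy of the label that is flipped with probability $\beta$. Each level is also slightly stronger than the next.

### 4.2. Each Weight Vector Uncovers at Most One Level

An *epoch* is a maximal sequence of consecutive stumps with the same weights. Let $w^{(l)}$ be the normalized weights of epoch $l$.

Consider a simulated run in which the visible splits during epoch $l$ are the category splits and levels $1,\dots,l$. The simulated routine returns the best visible split. As before, we show that the true routine gives the same answers.

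With probability at least $0.99$, the identifiers in the sample are distinct.

Let $D_j$ be the set of training instances with $\phi_j\ne y$. In the simulated run, $w^{(l)}$ depends only on the booster's coins, the labels, the categorical features and the levels below $l$. All of these are independent of $E_j$ for $j\ge l$. Hence $\mathbb E\,w^{(l)}(D_j)\le\beta$, where an epoch that never occurs counts as zero. Apply Markov's inequality to the sum over all pairs. With probability at least $0.95$,
$$w^{(l)}(D_j)\le20R^2\beta\qquad\text{for all }l\le j\le R.\tag{7}$$

Consider a request in epoch $l$, and suppose the identifiers are distinct and (7) holds. If $\Gamma=0$, the splits that isolate one identifier show that $g=0$. All gains then vanish, and the routines agree.

Suppose $\Gamma>0$, and let $f$ be a feature of level $j>l$. Write
$$f=\gamma_j\phi_l+\gamma_j(\phi_j-\phi_l)+\xi .\tag{8}$$

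*First term.* The vector $\gamma_l\phi_l$ is an average of visible splits. Lemma 2 and (6) give
$$\|\gamma_j\phi_l\|\le1-\frac1{2R}.$$

*Second term.* For $l\le s\le R$ we have $\phi_s-y=-2y\mathbf 1_{D_s}$. The set $D_s$ is a disjoint union of $2a$ positive sides of category splits, each with a constant label. Lemma 3 and (7) give
$$\|\phi_s-y\|\le2\sqrt{40aR^2\beta}\le13R\sqrt{a\beta}.$$
This also holds trivially for $s=R+1$. By the choice of $a$ and $\beta$,
$$\|\gamma_j(\phi_j-\phi_l)\|\le78\gamma R\sqrt{2S\beta}\le\frac1{4R}.$$

*Third term.* Condition on the coins, the labels, the categorical features, all the sets $E_s$, and levels $1,\dots,l$. This fixes the request and the seminorm. The entries of $\xi=f-\gamma_j\phi_j$ remain independent with mean zero.

Apply Lemma 4 with single instances as atoms and $t=1/(40R)$. The identifier splits supply the required unions, and every weight is at most $\kappa/N\le t^2/k$. Thus $\|\xi\|\le1/(8R)$, except with probability $4\exp(-k/(6400R^2))$.

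Adding the three bounds in (8) gives $\|f\|\le1-1/(8R)<1$. By Lemma 2, $f$ is not returned.

There are at most $2SM(R+1)$ pairs of a request and a feature. By the assumption on $d$, the exceptions have total probability at most $0.01$. The true and simulated runs therefore coincide with probability at least $0.93$.

### 4.3. The Remaining Error

Fix the sets $E_j$ and the outcome of a simulated run. No feature of level $R+1$ has been returned.

Let $U_j$ contain those $c$ for which $(+1,c)$ or $(-1,c)$ belongs to a returned set for the feature $(y,c_j)$. Then $\sum_j|U_j|\le Sk=m/2$. Call a test instance *untouched* if $c_j\notin U_j$ for every $j$.

On untouched instances, all returned splits on the pairs $(y,c_j)$ are constant. The identifier is independent of everything else. The conditional law of the first $R$ levels depends only on $\phi=(\phi_1,\dots,\phi_R)$. So on untouched instances, the prediction is independent of $y$ given $\phi$.

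Fix a label and a vector $\phi$ that disagrees with it in $s$ places. Since $n-m\ge m$, the probability of drawing an untouched instance with this label and this $\phi$ is at least
$$\frac12\beta^s(1-\beta)^{R-s}\prod_j\left(1-\frac{|U_j|}m\right)\ge\frac14\beta^s(1-\beta)^{R-s}.$$

Put $\rho=\lceil R/2\rceil$, and take any $\phi$ with exactly $\rho$ positive entries. For both labels the probability above is at least $\frac14\beta^\rho(1-\beta)^{R-\rho}$. Every prediction rule incurs at least this much error on that $\phi$.

There are $\binom R\rho\ge2^{R-\rho}$ such vectors, and $\beta\le1/2$. The test error is therefore at least $\beta^\rho/4$. Fixing the sets $E_j$ by averaging completes the proof of Theorem 5. ∎

**Remark 2.** Suppose the conditions of Theorem 5 hold and the booster reaches error $\varepsilon$ with $S$ polylogarithmic in $1/\varepsilon$. We may assume $R\le S$. Taking logarithms then gives $R=\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$.

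## 5. Matching Algorithms

The upper bounds combine known ideas. Algorithm 1 uses the Hessian $4p(1-p)$, clamped on the misclassified side as in Sun et al. (2014), with a floor of $1/\kappa$. It also shifts all margins by a common offset that keeps the total gradient fixed. This device comes from smooth and soft-margin boosting (Barak et al., 2009; Shalev-Shwartz & Singer, 2010).

Let $\ell(z)=\log(1+e^{-z})$ and $q(z)=1/(1+e^z)$.

**Algorithm 1.** LogitBoost with a floor and an offset.

**Input:** a probability vector $v$ on the sample, $\kappa\ge1$, $\varepsilon\in(0,1/2]$, and $T$.

Start from $F=0$ and repeat $T$ times:

1. Find $\theta$ such that $q_i=q(y_iF(x_i)-\theta)$ satisfies $\sum_iv_iq_i=\varepsilon$.
2. Put $p_i=\min\{q_i,1/2\}$ and $h_i=\max\{4p_i(1-p_i),1/\kappa\}$.
3. Fit a least squares stump $u$ to the responses $r_i=y_iq_i/h_i$ with weights $w_i=v_ih_i$.
4. Set $F\leftarrow F+u$.

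**Output:** $\operatorname{sign}F$.

**Lemma 6** (Training Error). *If $T>4\gamma^{-2}\left(4+\frac1{\kappa\varepsilon}\right)\log\frac e\varepsilon$, then the instances with $y_iF(x_i)\le0$ have $v$-mass less than $\varepsilon$.*

*Proof.* Define
$$\Phi(F)=\min_\theta\Big\{\sum_iv_i\ell(y_iF(x_i)-\theta)-\varepsilon\theta\Big\}.$$
Step 1 finds the minimizer. Taking $\theta=\log\varepsilon$ shows that $\Phi(0)\le\varepsilon\log(e/\varepsilon)$. If the mass in the lemma is at least $\varepsilon$, then $\Phi(F)\ge0$, because $\ell(-\theta)\ge\theta$. So it suffices to drive $\Phi$ below zero.

We have $q_i\le h_i\le4q_i+1/\kappa$. Hence $|r_i|\le1$, and so $|u|\le1$. For $|\delta|\le1$,
$$\ell(z+\delta)-\ell(z)=\log\big(1+q(z)(e^{-\delta}-1)\big)\le q(z)\big(-\delta+\tfrac34\delta^2\big).$$
A least squares fit satisfies $\sum_iw_ir_iu(x_i)=\sum_iw_iu(x_i)^2$. Each round therefore lowers $\Phi$ by at least $\frac14\sum_iw_iu(x_i)^2$.

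Let $f$ be given by Definition 1 for the weights $v_iq_i$. The stump $u$ fits at least as well as any multiple of $f$, so
$$\sum_iw_iu(x_i)^2\ge\frac{\big(\sum_iv_iq_iy_if(x_i)\big)^2}{\sum_iw_i}\ge\frac{\gamma^2\varepsilon^2}{4\varepsilon+1/\kappa}.$$
After $T$ rounds, $\Phi<0$. ∎

For stale weights we place Algorithm 1 inside Freund's (1995) boost-by-majority. Put
$$K=\max\left\{\frac1{\kappa\varepsilon},\ \varepsilon^{-1/\lceil R/2\rceil}\right\}.$$

**Theorem 7** (Upper Bounds). *Let $0<\varepsilon\le1/2$. On every $(\gamma,d)$-problem, training error at most $\varepsilon$ is reached by*

- *a $(\kappa,\infty)$-booster with $S=O\big(\gamma^{-2}(1+\frac1{\kappa\varepsilon})\log\frac1\varepsilon\big)$ stumps;*
- *a $(\kappa,R)$-booster with $S=O\big(\gamma^{-2}K\log^3\frac1\varepsilon\big)$ stumps.*

*If $N\ge CdS\log(2N)/\varepsilon$, each has test error at most $3\varepsilon$ with probability at least $0.99$.*

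*Proof.* For the first claim, run Algorithm 1 with uniform $v$. Its weights are allowed because $h_i\in[1/\kappa,1]$.

For the second claim, put
$$\rho=\min\{\lceil R/2\rceil,\lceil\log(1/\varepsilon)\rceil\},\qquad L=2\rho-1\le R,\qquad \beta=\min\Big\{\tfrac14(\varepsilon/2)^{1/\rho},\ \frac{\kappa\varepsilon}{2L}\Big\}.$$
Define $\Psi_l(s)=\Pr(s+\operatorname{Bin}(L-l,\beta)\ge\rho)$. Then
$$\Psi_{l-1}(s)=(1-\beta)\Psi_l(s)+\beta\Psi_l(s+1).\tag{9}$$

We build $L$ classifiers and take their majority. Before stage $l$, let $s_i$ count the earlier classifiers that err on instance $i$, and put $\alpha_i=\Psi_l(s_i+1)-\Psi_l(s_i)\in[0,1]$.

Run Algorithm 1 with $v_i\propto\max\{\alpha_i,1/\kappa\}$, with target error $\beta$, and with its own floor set to $1$. Then $h_i=1$ throughout, so the stage uses the single allowed weight vector $v$.

Let $b_i\in\{0,1\}$ indicate an error of the new classifier. By (9) and Lemma 6, the average potential increases by
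$$\frac1N\sum_i\alpha_i(b_i-\beta)\le\frac\beta N\sum_i\big(\max\{\alpha_i,1/\kappa\}-\alpha_i\big)\le\frac\beta\kappa .$$
The final average potential is the training error of the majority. It is at most
$$\Psi_0(0)+L\beta/\kappa\le(4\beta)^\rho+L\beta/\kappa\le\varepsilon .$$
Each stage uses $O(\gamma^{-2}\beta^{-1}\log(1/\beta))$ stumps. Since $1/\beta=O(LK)$, $L=O(\log(1/\varepsilon))$ and $K\le1/\varepsilon$, the stated count follows.

For the test error we use the relative VC inequality (see Boucheron et al., 2005). It states that, with probability $1-\delta$, every classifier in a class with growth function $\Pi$ has test error at most twice its training error plus $O((\log\Pi(2N)+\log(4/\delta))/N)$.

By Sauer's lemma, $S$ splits have at most $(2N+1)^{dS}$ joint patterns on $2N$ points. A thresholded affine combination of $T$ fixed splits has at most $(2N+1)^{T+1}$ patterns. Hence $\log\Pi(2N)=O(dS\log(2N))$ for both boosters, which proves the last claim. ∎

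**Corollary 8** (Joint Trade-off). *Let $\kappa\varepsilon\le c$. Assume the conditions of Theorem 1 with $J=2$ and, if $R<\log(1/\varepsilon)$, those of Theorem 5. A $(\kappa,R)$-booster of stumps that has test error at most $\varepsilon$ with probability $1/2$ on every $(\gamma,d)$-problem needs*
$$S=\Omega\big(\gamma^{-2}K/\log^4(1/\varepsilon)\big).$$
*With the sample size of Theorem 7 for accuracy $\varepsilon/3$, $S=O(\gamma^{-2}K\log^3(1/\varepsilon))$ suffices.*

*Proof.* Theorem 1 gives $\gamma^2S=\Omega(1/(\kappa\varepsilon))$, and in particular $\gamma^2S\ge1$. If $R\ge\log(1/\varepsilon)$, then $\varepsilon^{-1/\lceil R/2\rceil}\le e^2$ and the lower bound follows. Otherwise Theorem 5 gives $2CR^4\gamma^2S\ge\varepsilon^{-1/\lceil R/2\rceil}$, which supplies the other term of $K$. The upper bound is Theorem 7 with $\varepsilon/3$. ∎

**Remark 3.** The lower bounds concern the greedy criterion (1), and do not cover penalized gains or other split criteria. The logarithmic rate is proved for Algorithm 1, not for unmodified LogitBoost. We leave open whether Theorem 5 extends to deeper trees, and what the optimal sample size is when $R$ is limited.

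## Supplement

**Proof of Lemma 2.** By (1), a visible split satisfies $(g\cdot f)^2\le\Gamma(1-(w\cdot f)^2)$, which says $\|f\|\le1$. It also satisfies $g(A)^2\le\Gamma w(A)(1-w(A))$, which says $\|\mathbf 1_A\|^2\le w(A)$. Both inequalities remain true when a side has weight zero, since then $g(A)=0$.

If $\|f\|<1$, then $(g\cdot f)^2<\Gamma(1-(w\cdot f)^2)$. So the gain of $f$ is less than $\Gamma$. ∎

**Proof of Lemma 3.** The triangle inequality and Lemma 2 bound the seminorm by $\sum_j\sqrt{w(A_j)}$. By Cauchy–Schwarz this is at most $\sqrt{b\,w(E)}$. ∎

**Proof of Lemma 4.** We use the block decomposition familiar from compressed sensing (Candès et al., 2006). For an atom $x$, put $u_x=g(x)/\sqrt\Gamma$. Sort the atoms by decreasing $|u_x|$ and cut the list into blocks $B_1,B_2,\dots$ of $k$ atoms, the last possibly shorter.

Apply Lemma 2 separately to the atoms of a block with $u_x>0$ and to those with $u_x<0$. This gives
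$$\sum_{x\in B_j}|u_x|\le\sqrt{2w(B_j)} .$$
Since $w(B_1)\le t^2$ and $|\xi_x|\le2$, the first block contributes at most $2\sqrt2\,t$ to $|\sum_xu_x\xi_x|$.

Every $x\in B_{j+1}$ has $|u_x|\le\sqrt{2w(B_j)}/k$. Therefore
$$\sum_{x\notin B_1}u_x^2\le\frac2k,\qquad\text{and also}\qquad\sum_xw(x)^2\le\frac1k .$$
By Hoeffding's inequality, each of $|\sum_{x\notin B_1}u_x\xi_x|$ and $|w\cdot\xi|$ exceeds $t$ with probability at most $2e^{-kt^2/4}$. Outside these two events, $\|\xi\|\le(2\sqrt2+2)t\le5t$. ∎
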